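# Sharp thresholds for two-way subgroup recovery in clustered survival data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multicentre trial may contain two latent partitions: one of the clinical centres, by prognosis and treatment effect, and one of the biomarkers, by interaction with treatment. He, Tu, Liu and Zhou estimate both through a doubly centre-augmented Cox partial likelihood, and state that the oracle estimator is one of its local optima. We determine, with sharp constants, when the global maximizers recover both partitions. We assume bounded, well-conditioned, sub-Gaussian covariates, bounded coefficients, known numbers of subgroups, explicit growth and balance conditions, and large fusion penalties. Variable selection is performed after grouping. Recovery is governed by two information ratios. If both stay above one, every global maximizer recovers both partitions and is asymptotically equivalent to the oracle estimator. If either stays below one, every procedure fails in a local minimax sense. The number of biomarkers may far exceed the cluster size, and their information matrix need not be sparse. Exact equality with the oracle holds for unsquared distances. For the original smooth penalty it fails whenever two clusters share a subgroup.

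*Key words and phrases:* Centre-augmented penalty, Chernoff information, Exact recovery, Homogeneity fusion, Subgroup analysis

## 1. Introduction

Patients treated at different clinical centres can differ in risk and in response to treatment. At the same time, many biomarkers may modify the treatment effect in the same way. Subgroup analysis (SA) groups the clinical centres, which we call clusters, and homogeneity fusion (HF) groups the biomarkers. He et al. (in press) combine the two in their double centre-augmented penalties fixed effect model (DCAF). Their main result, Theorem 3, states that some local optimum of the DCAF criterion equals the oracle estimator with probability tending to one.

Local statements of this kind are customary in penalized SA. See Ma and Huang (2017) and, for censored outcomes, Hu et al. (2021) and Xu et al. (2026). They do not identify which local optimum is the right one, or say how much data is needed to find the subgroups. Global guarantees exist for linear panels (Bonhomme and Manresa, 2015) and for coefficient fusion in linear regression (Wang et al., 2022; Behdin et al., 2026).

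Sharp constants are known in simpler one-way problems. Chernoff information governs clustering in mixture models (Lu and Zhou, 2016; Dreveton et al., 2024). Minimum distances govern the detection of discrete signals in correlated Gaussian channels (Forney, 1972; Verdú, 1986). Jin et al. (2014) obtain sharp rates for variable selection from coordinatewise least favourable configurations, assuming a sparse Gram matrix. Our information measures adapt these ideas. We know of no corresponding threshold for either partition in the Cox model, where the baseline hazard is unknown and the risk sets couple all clusters.

Under the conditions of Section 3, we make three contributions. *First*, for large fusion penalties, we prove the oracle property for every global maximizer whenever two explicit information ratios stay above one. The dimension and both numbers of subgroups may diverge. *Second*, we prove a matching local minimax lower bound, so the constant one cannot be improved by any method. For HF, the two bounds match because of a counting argument that needs only eigenvalue bounds on the information matrix. *Third*, we show that the exact equality printed in Theorem 3 of He et al. (in press) fails for their differentiable penalty when two clusters share a subgroup. We give two valid replacements. Our comparisons refer to the main text of that paper, as its supplement was not available to us.

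Section 2 describes the model and the estimator. Section 3 states the results, Section 4 evaluates the thresholds in two examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2. Methods

There are $n$ clusters of $m$ subjects each, and $N=nm$. Subject $a=(i,j)$ has failure time $T_a$, censoring time $C_a^*$, biomarkers $x_a\in\mathbb R^p$, treatment $w_a$ and confounders $z_a\in\mathbb R^q$. We observe the covariates, $\tilde T_a=\min(T_a,C_a^*)$ and $\delta_a=1\{T_a\le C_a^*\}$. Put
$$d_a=(1,w_a,x_a^\top)^\top,\qquad X_a=(d_a^\top,w_ax_a^\top,z_a^\top)^\top\in\mathbb R^D,\qquad D=2p+q+2 .$$
With $\Theta=(\theta_1,\dots,\theta_n,g,\gamma)$, the hazard of subject $a$ is
$$\lambda_0(t)\exp\{f_a(\Theta)\},\qquad f_a(\Theta)=\theta_i^\top d_a+w_a\,g^\top x_a+\gamma^\top z_a. \tag{2.1}$$
The vector $\theta_i$ consists of the cluster effect $\eta_i$, the treatment effect and the biomarker main effects $\zeta_i$. Write $\Lambda_0(t)=\int_0^t\lambda_0$, and mark true values by a superscript $0$.

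The true $\theta_i^0$ take $K_1$ distinct values $\alpha_k^0$, which define a partition $\mathcal G$ of the clusters. We write $\theta_i^0=\alpha^0_{k_i}$. The true $g_l^0$ take $K_2$ distinct values $\beta_k^0$, which define a partition $\mathcal D$ of the biomarkers.

For $f\in\mathbb R^N$, the log partial likelihood is
$$L(f)=\sum_a\delta_a\{f_a-\log W(\tilde T_a,f)\},\qquad W(t,f)=\sum_aY_a(t)e^{f_a},\qquad Y_a(t)=1\{\tilde T_a\ge t\}.$$
Adding a constant to all $\eta_i$ does not change $L$. Parameters are therefore compared up to this shift, using
$$\mathrm d^2(\Theta,\Theta')=\min_{b\in\mathbb R}\frac1n\sum_i\|\theta_i-\theta_i'-be_1\|^2+\|g-g'\|^2+\|\gamma-\gamma'\|^2 .$$
Here $\|\cdot\|$ is the Euclidean norm and $e_l$ is the $l$th coordinate vector.

For $s<0$ and $\nu\in\{1,2\}$, consider
$$S_\nu=L\{f(\Theta)\}-\lambda_1\sum_{i=1}^n\Big(\frac1{K_1}\sum_{k}\|\theta_i-\alpha_k\|^{\nu s}\Big)^{1/s}-\lambda_2\sum_{l=1}^p\Big(\frac1{K_2}\sum_{k}|g_l-\beta_k|^{\nu s}\Big)^{1/s}. \tag{2.2}$$
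A power mean is zero when one of its arguments is zero. The case $\nu=2$ is criterion (2.2) of He et al. (in press), which builds on He et al. (2023) and Xu and Lange (2019). The case $\nu=1$ uses unsquared distances, as in Tang et al. (2021).

We maximize $S_\nu$ over $(\Theta,\alpha,\beta)$ subject to $\|\alpha_k\|_1,|\beta_k|,\|g\|_1,\|\gamma\|_1\le B$, for a constant $B$. The maximum is attained, because $L\le0$ and the penalty is coercive in the $\theta_i$. Assigning each $\hat\theta_i$ and $\hat g_l$ to a nearest fitted centre gives partitions $\hat{\mathcal G}$ and $\hat{\mathcal D}$.

He et al. (in press) also place an adaptive LASSO penalty on the centres. Here that step is applied afterwards, with the estimated partitions held fixed.

## 3. Theoretical Properties

Let $n_k$ be the size of the $k$th group of $\mathcal G$. Put $n_{\min}=\min_kn_k$ and $N_{\min}=mn_{\min}$, and let $p_{\min}$ be the smallest group size in $\mathcal D$. The separations are
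$$b_1=\min_{k\ne k'}\|\alpha_k^0-\alpha_{k'}^0\|,\qquad b_2=\min_{k\ne k'}|\beta_k^0-\beta_{k'}^0| .$$
Limits are taken as $N\to\infty$. The constants $B$ and $c_0>0$ are fixed, and the rest of the model may vary with $N$.

**(C1)** Subjects are independent, the pairs $(X_a,C_a^*)$ are identically distributed, and $T_a$ is independent of $C_a^*$ given $X_a$. Also $C_a^*\le\tau$, $P(C_a^*=\tau\mid X_a)\ge c_0$ and $c_0\le\Lambda_0(\tau)\le1/c_0$.

**(C2)** $\|X_a\|_\infty\le1$. For every unit vector $v$, $E(v^\top X_a)^2\ge c_0$ and $E\exp\{c_0(v^\top X_a)^2\}\le2$.

**(C3)** $K_1,K_2\ge2$ are known, and $\|\alpha_k^0\|_1,\|g^0\|_1,\|\gamma^0\|_1\le B-1$.

**(C4)** $n\log K_1+K_1D^2\log N=o(N_{\min}b_1^2)$, and $p/p_{\min}+K_1^2D^2\log^2N/N_{\min}=o(Nb_2^2)$.

Condition (C4) permits both partitions to be at their thresholds at once. For example, take $q$ fixed and bounded numbers of balanced groups. Then (C4) holds with $b_1\asymp1$, $m\asymp\log n$, $p\asymp n^{c}$ for any $0<c<1/2$, and $b_2^2\asymp\log p/N$. In this regime each cluster has far fewer subjects than parameters.

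We now define the two information ratios. For a subject in group $k$, the log likelihood ratio of group $k'$ against group $k$ is
$$\xi_a(k')=\delta_ah_a-(e^{h_a}-1)e^{f_a^0}\Lambda_0(\tilde T_a),\qquad h_a=(\alpha_{k'}^0-\alpha_k^0)^\top d_a .$$
With $E_k$ denoting expectation in group $k$, the Chernoff information and the first ratio are
$$I_{kk'}=-\min_{0\le t\le1}\log E_k\,e^{t\xi_a(k')},\qquad I=\min_{k\ne k'}I_{kk'},\qquad \mathcal R_1=\frac{mI}{\log n}.$$

Let $\Sigma$ be the efficient information for $g$ when $\mathcal G$ is known:
$$y^\top\Sigma y=\min\frac1N\sum_aE\Big[\delta_a\big\{w_ay^\top x_a+u_{k_i}^\top d_a+u_0^\top z_a-b(\tilde T_a)\big\}^2\Big].$$
The minimum is over vectors $u_0,\dots,u_{K_1}$ and functions $b$. Let $\mathcal A=\{\beta_k^0-\beta_{k'}^0:1\le k,k'\le K_2\}$, and set
$$J_l=\frac N8\min\{\pi^\top\Sigma\pi:\ \pi\in\mathcal A^p,\ \pi_l\ne0\}.$$
Thus $J_l$ measures the least detectable relabelling that involves biomarker $l$. The second ratio $\mathcal R_2$ is the unique positive solution of
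$$\sum_{l=1}^p\exp(-J_l/\mathcal R_2)=1 .$$
If all $J_l$ equal $J$, then $\mathcal R_2=J/\log p$.

The oracle estimator $\hat\Theta^{or}$ maximizes $L$ over parameters that are constant on the groups of $\mathcal G$ and $\mathcal D$.

**Theorem 1.** *Assume (C1)–(C4), and let $\lambda=\min(\lambda_1,\lambda_2)$ satisfy $\lambda/(N^2D)\to\infty$. Suppose that*
$$\liminf\min(\mathcal R_1,\mathcal R_2)>1 .$$
*Then, with probability tending to one, $\hat\Theta^{or}$ exists and is unique up to the common shift, and every global maximizer of (2.2) satisfies:*

*(i) $\hat{\mathcal G}=\mathcal G$ and $\hat{\mathcal D}=\mathcal D$;*

*(ii) if $\nu=1$, then $\mathrm d(\hat\Theta,\hat\Theta^{or})=0$;*

*(iii) if $\nu=2$, then $\mathrm d^2(\hat\Theta,\hat\Theta^{or})\le CND/\lambda=o(N^{-1})$, for a constant $C$.*

On the event in (i), any refit on the estimated partitions coincides with the same fit on the true ones. In particular, the adaptive LASSO refit equals the penalized oracle estimator of He et al. (in press). It inherits any selection property or limit law that this oracle has.

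We next show that the threshold cannot be lowered. Fix $0<\epsilon_0<1/2$. Let $\mathcal N(\epsilon_0)$ consist of the models (2.1) with the same $K_1$, the same values $\beta_k^0$ and the same law of $(X_a,C_a^*)$, such that:

- at most $\epsilon_0n_{\min}$ clusters and $\epsilon_0p_{\min}$ biomarkers change label;
- $\max_k\|\alpha_k-\alpha_k^0\|_1\le\epsilon_0b_1$ and $\|g-g^0\|_1+\|\gamma-\gamma^0\|_1\le\epsilon_0$;
- the baseline hazard lies between $e^{-\epsilon_0}\lambda_0$ and $e^{\epsilon_0}\lambda_0$.

Write $\mathcal G_P,\mathcal D_P$ for the partitions of a model $P$.

**Theorem 2.** *Assume (C1)–(C4) and $\limsup\min(\mathcal R_1,\mathcal R_2)<1$. Then, with the supremum over all estimators,*
$$\sup_{\tilde{\mathcal G},\tilde{\mathcal D}}\ \inf_{P\in\mathcal N(\epsilon_0)}P(\tilde{\mathcal G}=\mathcal G_P,\ \tilde{\mathcal D}=\mathcal D_P)\to0 .$$

The difference between parts (ii) and (iii) of Theorem 1 is also unavoidable.

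**Proposition 1.** *Assume (C1)–(C3) and $m\to\infty$, and let clusters $i\ne i'$ belong to the same group. Let $\bar\Theta$ be an estimator with $\bar\theta_i=\bar\theta_{i'}$ that is unchanged when subjects are exchanged between these clusters. Suppose $\max_a|f_a(\bar\Theta)-f_a^0|\to0$ in probability. Then the probability that $\bar\Theta$, with some choice of centres, is a local maximizer of $S_2$ tends to zero. This holds for all finite $\lambda_1,\lambda_2$, and with any additional penalty on the centres.*

Proposition 1 applies to a consistent oracle estimator in fixed dimension, whether penalized or not. In these models, therefore, the event in Theorem 3 of He et al. (in press) has probability tending to zero as printed.

## 4. Examples

The ratios have simple forms when effects are small.

**Proposition 2.** *Assume (C1)–(C3).*

*(a) If $\max_{k,k'}\|\alpha_k^0-\alpha_{k'}^0\|_1\to0$, then*
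$$\mathcal R_1=\{1+o(1)\}\frac{m\min_{k\ne k'}E_k[\delta_a\{(\alpha_k^0-\alpha_{k'}^0)^\top d_a\}^2]}{8\log n}.$$

*(b) Let $w_a\in\{0,1\}$. Let $x_a\in\{-1,1\}^p$ be independent of $(w_a,z_a,C_a^*)$, with mean zero and covariance $(\rho^{|l-l'|})$ for a fixed $\rho\in[0,1)$. If $\max_i\|\zeta_i^0\|_1+\|g^0\|_1\to0$, then*
$$\mathcal R_2=\{1+o(1)\}\frac{N\psi\, b_2^2\min\{1,2(1-\rho)\}}{8\log p},\qquad \psi=\sum_k\frac{n_k}n\frac{\psi_{k0}\psi_{k1}}{\psi_{k0}+\psi_{k1}},$$
*where $\psi_{kw}=E_k(\delta_a1\{w_a=w\})$.*

In part (b), suppose that events are split evenly between the arms within each group. The threshold is then
$$(\text{expected number of events})\times b_2^2\min\{1,2(1-\rho)\}=32\log p .$$
Correlation up to $1/2$ has no first-order cost. Above $1/2$, the least detectable error moves two neighbouring biomarkers in opposite directions. A calculation based on one biomarker at a time then gives the wrong constant.

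## 5. Discussion

Under (C1)–(C4), the centre-augmented partial likelihood with large penalties recovers both partitions at the information limit. For SA, the lower bound holds even when the baseline hazard and the subgroup centres are known, so estimating them has no first-order cost.

The results have four limitations. First, they concern global maximizers, and we do not prove that the algorithm of He et al. (in press) finds one. Second, the numbers of subgroups are known, and (C4) requires $p=o(N^{1/2})$ and excludes very small groups. Third, the HF lower bound allows small changes in all biomarker main effects. It does not cover classes in which those effects are known to be either zero or large. Finally, the boundary case $\min(\mathcal R_1,\mathcal R_2)\to1$ is not treated.

## Supplementary Materials

### S1. Notation and preliminary bounds

The letters $c,C$ denote positive constants that do not depend on $N$. Dependence on a small constant $\epsilon$ is shown by a subscript. "With high probability" means with probability tending to one. Put
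$$\kappa=n/n_{\min},\quad \mu_1=mb_1^2,\quad \mu_2=Nb_2^2,\quad R=(\kappa D)^{1/2},\quad \phi=(K_1D\log N/N)^{1/2}.$$
We have $b_1\le2B$, and (C4) gives
$$2\le K_1\le\kappa=o(\mu_1),\quad 2\le K_2\le p/p_{\min}=o(\mu_2),\quad R\phi=o(b_1),\quad \kappa^{1/2}\phi^2=o(b_2). \tag{S.1}$$

We use the Bernstein, Hoeffding and Slepian inequalities and the usual net arguments (Vershynin, 2018). We also use the following two results.

**Fact 1** (van de Geer, 1995, Lemma 2.1). If a locally square integrable martingale $Z$ starts at zero and has jumps bounded by $K$, then
$$P(Z_\tau\ge x,\ \langle Z\rangle_\tau\le v)\le\exp[-x^2/\{2(v+Kx)\}].$$

**Fact 2** (Chernozhukov et al., 2017, Proposition 2.1, bounded case). Let $Z_1,\dots,Z_N$ be independent centred vectors in $\mathbb R^k$, with $|Z_{al}|\le K$ and $N^{-1}\sum_aEZ_{al}^2=1$ for every $l$. On rectangles, the law of $N^{-1/2}\sum_aZ_a$ differs from the centred Gaussian law with the same covariance by at most $C\{K^2\log^7(kN)/N\}^{1/6}$.

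*Counting processes.* Define
$$M_a(t)=\delta_a1\{\tilde T_a\le t\}-\int_0^tY_ae^{f_a^0}d\Lambda_0,\qquad \hat\Lambda(t,f)=\sum_a\frac{\delta_a1\{\tilde T_a\le t\}}{W(\tilde T_a,f)},$$
and write $M_a=M_a(\tau)$. Conditions (C1)–(C3) give $|M_a|\le C$ and $P\{Y_a(\tau)=1\mid X_a\}\ge c$. Hence $\sum_aY_a(\tau)\ge cN$ with high probability. On this event, for bounded $f$,
$$|1/W(t,f)-1/W(t,f^0)|\le CN^{-2}\sum_a|f_a-f_a^0|.$$
Doob's inequality for $\hat\Lambda(\cdot,f^0)-\Lambda_0$, stopped when fewer than $cN$ subjects remain, then gives
$$\sup_{t\le\tau}|\hat\Lambda(t,f)-\Lambda_0(t)|\le\frac CN\sum_a|f_a-f_a^0|+O_p(N^{-1/2}), \tag{S.2}$$
uniformly over bounded $f$.

*The information norm.* Let $\mathcal H$ be the space of linear predictors $h=f(\Theta)$ with $\theta_i$ constant on the groups of $\mathcal G$ and $\sum_i\eta_i=0$. The component $g$ is unrestricted, and $\dim\mathcal H\le K_1D$. Define
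$$\|h\|_H^2=\frac1N\sum_aE\int_0^\tau\{h_a-\bar h(t)\}^2Y_ae^{f_a^0}d\Lambda_0,\qquad \bar h(t)=\frac{\sum_aE\{Y_a(t)e^{f_a^0}h_a\}}{EW(t,f^0)},$$
with inner product $\langle\cdot,\cdot\rangle_H$. Let $\sigma_k$ be the Euclidean norm of the coefficient vector in $\mathbb R^D$ that $h$ uses in group $k$. Since $c\le E\{Y_a(t)e^{f_a^0}\mid X_a\}\le C$, condition (C2) yields
$$\|h\|_H^2\asymp\sum_k\frac{n_k}n\sigma_k^2,\qquad \max_a|h_a|\le D^{1/2}\max_k\sigma_k\le CR\|h\|_H. \tag{S.3}$$
The last bound also controls the $\ell_1$ norms of the coefficient vectors.

Let $h_y$ be the element of least norm whose $g$-component is $y$. The map $y\mapsto h_y$ is linear, and $\|h_y\|_H^2=y^\top\Sigma y=:Q(y)$. By (S.3), the eigenvalues of $\Sigma$ lie in $[c,C]$. Therefore $c\mu_2\le J_l\le C\mu_2$ for every $l$.

*Chernoff information.* We also have
$$I_{kk'}\asymp\|\alpha_k^0-\alpha_{k'}^0\|^2. \tag{S.4}$$
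For the upper bound, Jensen's inequality gives $I_{kk'}\le-E_k\xi_a(k')\le CEh_a^2$. For the lower bound, taking $t=1/2$ gives $I_{kk'}\ge\frac12\int(\sqrt{dP_k}-\sqrt{dP_{k'}})^2$, where $P_k$ is the law of one observation in group $k$. Restricting this integral to subjects censored at $\tau$ leaves at least $cEh_a^2$.

### S2. Three lemmas

The first lemma uses the Hellinger process method for counting processes, as in van de Geer (1995).

**Lemma 1.** *With high probability, the following holds simultaneously for all labels $k_i'$ and all $\Theta$ with $\theta_i=\alpha_{k_i'}$ and $\|\alpha_k\|_1,\|g\|_1,\|\gamma\|_1\le B+1$. If $r=\#\{i:k_i'\ne k_i\}$, then*
$$L\{f(\Theta)\}-L(f^0)\le-cN\mathrm d^2(\Theta,\Theta^0)+C\{K_1D\log N+r\log(enK_1/r)\}.$$
*The last term is zero when $r=0$.*

*Proof.* Fix $\Theta$. Put $h=f-f^0$ and $b_t=\log\{W(t,f)/W(t,f^0)\}$, both of which are bounded. Define
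$$\Gamma=\frac12\sum_a\int_0^\tau\{e^{(h_a-b_t)/2}-1\}^2Y_ae^{f_a^0}d\Lambda_0 .$$
Because $\sum_aY_ae^{f_a^0}(e^{h_a-b_t}-1)=0$, the stochastic exponential of $\sum_a\int\{e^{(h_a-b_t)/2}-1\}dM_a$ at $\tau$ equals $\exp[\{L(f)-L(f^0)\}/2+\Gamma]$. Its expectation is at most one. By the Cauchy–Schwarz inequality,
$$E\exp[\{L(f)-L(f^0)\}/4]\le(Ee^{-\Gamma})^{1/2}.$$

Now $\Gamma\ge c\min_{|b|\le C}\sum_aY_a(\tau)(h_a-b)^2$. Restricting $b$ to a grid of mesh $1/N$ changes this bound by $O(1)$. For fixed $b$, the summands are independent and bounded, and their total mean is at least $cN\mathrm d^2$ by (C2). Hence $Ee^{-\Gamma}\le CN\exp(-cN\mathrm d^2)$.

There are at most $(enK_1/r)^r$ labellings with $r$ changes. The continuous parameters have an $\ell_1$-net of mesh $1/N$ in each block, of total size at most $(CN)^{K_1D}$. Markov's inequality and a union bound prove the claim on the net. Passing to the net changes $N\mathrm d^2$ by $O(1)$. It also changes $L$ by $O(1)$, because
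$$|L(f)-L(f')|\le2N\|f-f'\|_\infty. \tag{S.5}$$
This proves the lemma. ∎

Let $U(h)=\nabla L(f^0)[h]$ be the score. It is the terminal value of a martingale with jumps at most $2\max_a|h_a|$, and $EU(h)^2\le CN\|h\|_H^2$.

**Lemma 2.** *Fix $C_1$. With high probability, for all $h,h',u\in\mathcal H$ with $\|u\|_H\le C_1\phi$,*
$$\big|N^{-1}\nabla^2L(f^0+u)[h,h']+\langle h,h'\rangle_H\big|\le C\kappa^{1/2}\phi\,\|h\|_H\|h'\|_H ,$$
*and the predictable variation of $U(h)$ is at most $(1+C\kappa^{1/2}\phi)N\|h\|_H^2$.*

*Proof.* Note that $\kappa^{1/2}\phi\to0$ by (S.1). Take $h$ in a $1/4$-net of the unit sphere of $\mathcal H$. Consider the averages $N^{-1}\sum_aY_a(t)e^{f_a^0}Z_a$, where $Z_a$ is one of $1,h_a^+,h_a^-,h_a^2$. In group $k$, the summands have sub-exponential norm at most $C(1+\sigma_k^2)$. By (S.3), these norms are at most $C\kappa$ and their squares sum to at most $C\kappa N$.

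By Bernstein's inequality, each average is within $C\kappa^{1/2}\phi$ of its mean, except with probability $2N^{-5K_1D}$. The averages are monotone in $t$. It therefore suffices to use $O(N)$ time points, and their right limits, between which the mean changes by at most $1/N$. A union bound gives uniformity in $t$ and over the net.

Let $V_N(t,h)$ be the variance of $h$ under the weights $Y_a(t)e^{f_a^0}/W(t,f^0)$, and let $V(t,h)\le C$ be its population version. We have shown that $V_N-V$ and $(W-EW)/N$ are uniformly $O(\kappa^{1/2}\phi)$. The predictable variation $\int V_NW\,d\Lambda_0$ is thus $N\{1+O(\kappa^{1/2}\phi)\}$. The same holds for
$$-\nabla^2L(f^0)[h,h]=\sum_a\delta_aV_N(\tilde T_a,h),$$
by Hoeffding's inequality for $\sum_a\delta_aV(\tilde T_a,h)$, whose mean is $N$. Both expressions are quadratic forms in $h$, so the bounds extend from the net to $\mathcal H$.

It remains to move from $f^0$ to $f^0+u$. For a unit vector $v$ we have $|v^\top X_a|\le D^{1/2}$, so (C2) gives
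$$E\exp(c|v^\top X_a|^3/D^{1/2})\le1+C/D^{1/2}.$$
The sum of $|v^\top X_a|^3$ over group $k$ therefore exceeds $Cmn_k$ with probability at most $\exp(-mn_k/D^{1/2})$. By (C4), we may take a union bound over $k$ and a $1/2$-net of unit vectors. Hence, for all $h\in\mathcal H$,
$$\frac1N\sum_a|h_a|^3\le C\sum_k\frac{n_k}n\sigma_k^3\le C\kappa^{1/2}\|h\|_H^3 .$$
On the segment from $f^0$ to $f^0+u$, the predictors are bounded, by (S.1) and (S.3). There $-\nabla^3L$ is a sum of at most $N$ third central moments, under weights at most $C/N$. Hölder's inequality gives
$$|\nabla^3L[u,h,h']|\le CN\kappa^{1/2}\|u\|_H\|h\|_H\|h'\|_H.$$
Integrating along the segment completes the proof. ∎

Let $\mathcal V\subset\mathbb R^p$ be the space of vectors that are constant on the groups of $\mathcal D$. Put
$$Q_0(y)=\min_{v\in\mathcal V}Q(y+v)=y^\top\Sigma_0y .$$
Then $0\preceq\Sigma_0\preceq\Sigma$, and $\Sigma-\Sigma_0$ has rank $K_2$. Let $\mathcal E$ be the set of nonzero $\pi\in\mathcal A^p$ with at most $p_{\min}/2$ nonzero entries. The Euclidean projection of such a $\pi$ on $\mathcal V$ has squared norm at most $\|\pi\|^2/2$. Hence
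$$Q_0(\pi)\ge c\|\pi\|^2\qquad(\pi\in\mathcal E). \tag{S.6}$$

The next lemma shows that the $p$ numbers $J_l$ control all error patterns at once.

**Lemma 3.** *Fix $t>t_0>0$. If $\sum_le^{-t_0J_l}\le1$, then $\sum_{\pi\in\mathcal E}\exp\{-tNQ_0(\pi)/8\}\to0$.*

*Proof.* The hypothesis implies $\log p\le C\mu_2$. Fix a small $\epsilon>0$ and let $\mathcal X=\{l:(\Sigma-\Sigma_0)_{ll}>\epsilon\}$. Taking the trace gives $|\mathcal X|\le CK_2/\epsilon$.

Let $\pi\in\mathcal E$ and $j=\lfloor\|\pi\|^2/b_2^2\rfloor\ge1$. Then $\pi$ has at most $j$ nonzero entries, and $b_2\|\pi\|_1\le\|\pi\|^2\le2jb_2^2$.

*Reading the pattern.* We read coordinates of $\pi$ one at a time. Let $y$ agree with $\pi$ on the coordinates already read and be zero elsewhere. Call $l$ *flagged* if $l\in\mathcal X$ or $|(\Sigma_0y)_l|>\epsilon b_2$. Repeat the following:

1. If some unread coordinate is flagged, read the smallest one.
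2. Otherwise, if $y\ne\pi$, read the smallest unread coordinate in the support of $\pi$, and call it a *seed*.
3. Otherwise, stop.

The seeds appear in increasing order. Let $F=\{l_1<l_2<\cdots\}$ be the set of seeds.

*Lower bound for $Q_0(\pi)$.* Write $\pi=\pi^{(0)}+\pi^{(1)}+\cdots$. Here $\pi^{(0)}$ is the part read before the first seed, and $\pi^{(k)}$ is the part read from seed $l_k$ until just before the next seed. When $l_k$ is chosen, no unread coordinate is flagged. Therefore
$$\big|\pi^{(k)\top}\Sigma_0(\pi^{(0)}+\dots+\pi^{(k-1)})\big|\le\epsilon b_2\|\pi^{(k)}\|_1 ,$$
and so $Q_0(\pi)\ge\sum_{k\ge1}Q_0(\pi^{(k)})-4\epsilon jb_2^2$.

We claim that $Q_0(\pi^{(k)})\ge8J_{l_k}/N-C\epsilon b_2^2$ for $k\ge1$. We may assume $Q_0(\pi^{(k)})<8J_{l_k}/N\le Cb_2^2$. Then (S.6) gives $\|\pi^{(k)}\|_1\le Cb_2$. All of $\mathcal X$ is read before the first seed, so $\pi^{(k)}$ vanishes on $\mathcal X$. Since $\Sigma-\Sigma_0$ is positive semidefinite,
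$$Q(\pi^{(k)})-Q_0(\pi^{(k)})\le\epsilon\|\pi^{(k)}\|_1^2\le C\epsilon b_2^2 .$$
Also $Q(\pi^{(k)})\ge8J_{l_k}/N$ by definition, which proves the claim. Summing over the at most $j$ seeds gives
$$NQ_0(\pi)/8\ge\sum_{l\in F}J_l-C\epsilon\mu_2j. \tag{S.7}$$

*Counting patterns with given $F$ and $j$.* We use the dyadic argument of Rademacher and Menshov. Order the nonzero entries of $\pi$ by the time at which they are read. Each intermediate $y$ is a sum of at most $1+\log_2p$ dyadic blocks in this order, and blocks of equal length have disjoint supports. The Cauchy–Schwarz inequality gives
$$\sum_l\max_y(\Sigma_0y)_l^2\le C\log^2(2p)\,\|\pi\|^2 .$$
The total number of coordinates read is thus at most
$$j+|\mathcal X|+C\epsilon^{-2}j\log^2(2p)\le C_\epsilon j\mu_2^2 .$$

Given $F$ and the sequence of values read, the procedure can be replayed, so these data determine $\pi$. After padding with zeros, the sequence is a word of length $\lceil C_\epsilon j\mu_2^2\rceil$ with at most $j$ nonzero letters. The alphabet $\mathcal A$ has at most $K_2^2\le\mu_2^2$ letters. There are at most $(C_\epsilon\mu_2)^{4j}$ such words.

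*Summation.* Split $t=t_0+(t-t_0)$, and apply (S.7) to the first part and (S.6) to the second. For $\epsilon$ small enough,
$$tNQ_0(\pi)/8\ge t_0\sum_{l\in F}J_l+c(t-t_0)\mu_2j .$$
The sum in the lemma is therefore at most
$$\prod_l(1+e^{-t_0J_l})\sum_{j\ge1}(C_\epsilon\mu_2)^{4j}e^{-c(t-t_0)\mu_2j}.$$
The product is at most $e$, and the series tends to zero because $\mu_2\to\infty$. ∎

### S3. Proof of Theorem 1

For some fixed $t_0<1$ and all large $N$,
$$\log n\le t_0mI,\qquad \sum_le^{-t_0J_l}\le1 .$$
In particular, $\log n\le C\mu_1\le Cm$ and $\log p\le C\mu_2$. For each partition, we first prove approximate recovery and then compare with an ideal test. This scheme is familiar from Lu and Zhou (2016). The high-probability events below do not depend on the choice of maximizer.

**Step 1: rounding.** Replace each $\hat\theta_i$ by its assigned centre $\hat\alpha_{\hat k_i}$, and call the result $\tilde\Theta$. Then also replace each $\hat g_l$ by its assigned centre $\check g_l$, and call the result $\check\Theta$. Write $\tilde f,\check f$ for the predictors. Put
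$$\epsilon_1=\max_i\|\hat\theta_i-\hat\alpha_{\hat k_i}\|_1,\qquad \epsilon_2=\|\hat g-\check g\|_1,\qquad \omega=\lambda/(N^2D)\to\infty .$$
A power mean is at least the minimum of its arguments, so the $j$th penalty in (2.2) is at least $\omega N^2\epsilon_j^\nu$. By (S.5),
$$\max S_\nu\le L(\check f)+\sum_{j=1}^2(2N\epsilon_j-\omega N^2\epsilon_j^\nu)\le L(\check f)+2/\omega. \tag{S.8}$$
The total penalty at the maximizer is at most $-L(f^0)\le CN\log N$. Hence $\epsilon_2\to0$ and $\|\check g\|_1\le B+1$.

Now round only the $\theta_i$, and compare with two feasible points. One is the truth. The other keeps $\hat\alpha,\hat\beta,\hat g,\hat\gamma$ and assigns the clusters to the fitted centres in any way; call its predictor $f'$. For large $N$, the same argument gives
$$L(\tilde f)\ge\max\{L(f^0),L(f')\}-1. \tag{S.9}$$

**Step 2: approximate recovery of $\mathcal G$.** Write $\mathrm d=\mathrm d(\tilde\Theta,\Theta^0)$. Since $r\log(enK_1/r)\le n\log(eK_1)$, Lemma 1, (S.9) and (C4) give $\kappa\mathrm d^2=o(b_1^2)$. Shift the fitted intercepts so that the minimum defining $\mathrm d$ is attained at $b=0$. This shift is bounded and changes no likelihood value.

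Each true group contains a cluster whose fitted centre is within $\kappa^{1/2}\mathrm d=o(b_1)$ of its true centre. These $K_1$ fitted centres are distinct. We can therefore relabel so that $\Delta_k=\hat\alpha_k-\alpha_k^0$ satisfies $\max_k\|\Delta_k\|=o(b_1)$. Define
$$\mathcal M=\{i:\hat k_i\ne k_i\},\qquad r=|\mathcal M|,\qquad A=\sum_{i\in\mathcal M}\|\alpha^0_{\hat k_i}-\alpha^0_{k_i}\|^2 .$$
Then $rb_1^2\le A\le4n\mathrm d^2$, so $r=o(n_{\min})$. Consequently
$$\Delta^2:=\sum_k\|\Delta_k\|^2+\|\hat g-g^0\|^2+\|\hat\gamma-\gamma^0\|^2\le2\kappa\mathrm d^2 .$$
Suppose that $r\ge1$. Applying Lemma 1 with this $r$ gives $\Delta^2\le CrK_1D\log N/N_{\min}$. We conclude that
$$\Delta^2=o(b_1^2),\qquad D\Delta^2=o(rb_1^2). \tag{S.10}$$

**Step 3: exact recovery of $\mathcal G$.** Write $a\in\mathcal S$ when subject $a$ belongs to a cluster in $\mathcal S$. Fix $\epsilon\in(0,1-t_0)$. With high probability, the following hold for all nonempty $\mathcal S$, all $v$, all $i$ and all $k\ne k_i$:
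$$\sum_{a\in\mathcal S}(v^\top X_a)^2\le C(m|\mathcal S|+D)\|v\|^2,\qquad \Big\|\sum_{a\in\mathcal S}X_aM_a\Big\|^2\le Cm|\mathcal S|(D+|\mathcal S|\mu_1), \tag{S.11}$$
$$\sum_{j}\{(\alpha_k^0-\alpha_{k_i}^0)^\top d_{ij}\}^2\le Cm\|\alpha_k^0-\alpha_{k_i}^0\|^2,\qquad \sum_j\xi_{ij}(k)\le-\epsilon mI_{k_ik}. \tag{S.12}$$

For (S.11), use sub-Gaussian tail bounds, a net of size $5^D$, and the fact that there are at most $n^{|\mathcal S|}\le e^{C|\mathcal S|\mu_1}$ sets of a given size. The first bound in (S.12) needs only a union over $nK_1\le e^{Cm}$ pairs. By Chernoff's bound, the second fails with probability at most
$$nK_1e^{-(1-\epsilon)mI}\le K_1e^{-(1-\epsilon-t_0)mI}\to0 .$$

Take $f'$ in (S.9) with the true labels, and put $u=f'-f^0$. Then $\tilde f-f'=h+v$, where
$$h_a=(\alpha^0_{\hat k_i}-\alpha^0_{k_i})^\top d_a,\qquad v_a=(\Delta_{\hat k_i}-\Delta_{k_i})^\top d_a .$$
Both vanish outside $\mathcal M$. Split $\mathcal M$ once by true label and once by fitted label. Then (S.10)–(S.12) give
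$$\sum_{a\in\mathcal M}h_a^2\le CmA,\qquad \sum_{a\in\mathcal M}(u_a^2+v_a^2)\le C\Delta^2(mr+D)=o(mA),$$
$$\Big|\sum_{a\in\mathcal M}v_aM_a\Big|\le C\Delta\{mr(D+r\mu_1)\}^{1/2}=o(mA).$$
Also $N^{-1}\sum_a(\tilde f_a-f_a^0)^2\le C(\Delta^2+A/n)=o(b_1^2)$. By (S.2), with high probability,
$$\epsilon_\Lambda:=\sup_t|\hat\Lambda(t,\tilde f)-\Lambda_0(t)|=o(b_1).$$

Apply $\log x\le x-1$ to each ratio $W(\tilde T_a,f')/W(\tilde T_a,\tilde f)$. This gives
$$L(\tilde f)-L(f')\le\sum_{a\in\mathcal M}\Big[\delta_a(h_a+v_a)-e^{f_a^0+u_a}(e^{h_a+v_a}-1)\hat\Lambda(\tilde T_a,\tilde f)\Big].$$
All predictors are bounded, so each summand equals
$$\xi_a(\hat k_i)+v_aM_a+O\{(|h_a|+|v_a|)(|u_a|+|v_a|+\epsilon_\Lambda)\}.$$
By the preceding bounds and the Cauchy–Schwarz inequality, the last two terms sum to $o(mA)$. By (S.4) and (S.12), the first terms sum to at most $-c\epsilon mA$. Since $mA\ge\mu_1\to\infty$, this contradicts (S.9). Thus $r=0$ and $\hat{\mathcal G}=\mathcal G$.

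**Step 4: approximate recovery of $\mathcal D$.** Now $\check u=\check f-f^0\in\mathcal H$. Lemma 1 with $r=0$ and (S.8) give $\|\check u\|_H\le C\phi$.

Let $\mathcal H_1\subset\mathcal H_0\subset\mathcal H$ be the subspaces whose $g$-component is zero and lies in $\mathcal V$, respectively. For either subspace, write $\check u=u'+h$, with $u'$ in the subspace and $h$ orthogonal to it. By (S.1), (S.3) and (C3), the predictor $f^0+u'$ is feasible with zero penalty. Hence (S.8) gives $L(f^0+u'+h)\ge L(f^0+u')-1$.

For $0\le t\le1$, Lemma 2 and orthogonality give
$$\nabla L(f^0+u'+th)[h]=U(h)-Nt\|h\|_H^2+O(N\kappa^{1/2}\phi^2\|h\|_H).$$
Integrating in $t$ and using (S.1), we obtain
$$\tfrac12N\|h\|_H^2\le U(h)+o(Nb_2)\|h\|_H+1. \tag{S.13}$$

First use $\mathcal H_1$. Then $h=h_y$ with $y=\check g-g^0$, and $U(h_y)=\sum_ly_lU(h_{e_l})$. Since $E\sum_lU(h_{e_l})^2\le CNp$, (S.13) yields
$$\|y\|=O_p\{(p/N)^{1/2}\}+o(b_2)=o_p(p_{\min}^{1/2}b_2).$$
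Argue as in Step 2. After relabelling, with high probability, $\max_k|\hat\beta_k-\beta_k^0|=o(b_2)$ and only $o(p_{\min})$ biomarkers are misassigned.

**Step 5: exact recovery of $\mathcal D$.** Let $k(l)$ and $\hat k(l)$ be the true and fitted labels of biomarker $l$. Define
$$\pi_l=\beta^0_{\hat k(l)}-\beta^0_{k(l)},\qquad \pi_l'=\hat\beta_{\hat k(l)}-\hat\beta_{k(l)} .$$
Suppose $\pi\ne0$. Then $\pi\in\mathcal E$ and $b_2\le\|\pi\|\le2\|y\|\le C\phi$. We may therefore assume $b_2\le C\phi$, so that $Rb_2\to0$. The vector $\pi'-\pi$ is supported on the support of $\pi$, and its entries are $o(b_2)$. Hence
$$\|\pi'-\pi\|=o(\|\pi\|),\qquad b_2\|\pi'-\pi\|_1=o(\|\pi\|^2).$$

Let $h_v^\perp$ be the component of $h_v$ orthogonal to $\mathcal H_0$. It is linear in $v$, vanishes for $v\in\mathcal V$, and has squared norm $Q_0(v)$. Since $y-\pi'\in\mathcal V$, inequality (S.13) for $\mathcal H_0$ holds with $h=h^\perp_{\pi'}$.

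Fact 1, Lemma 2 and $\log p\le C\mu_2$ give $\max_l|U(h^\perp_{e_l})|\le CNb_2$ with high probability. Thus $U(h^\perp_{\pi'-\pi})=o(N\|\pi\|^2)$. Using (S.6) and $N\|\pi\|^2\ge\mu_2\to\infty$, we deduce from (S.13) that, for any fixed $\epsilon>0$ and large $N$,
$$U(h_\pi^\perp)\ge(1-\epsilon)NQ_0(\pi)/2. \tag{S.14}$$

Now fix a deterministic $\pi\in\mathcal E$ with $\|\pi\|\le C\phi$. The martingale $U(h_\pi^\perp)$ has jumps at most $CR\phi\to0$. By Fact 1, the probability that both (S.14) and the event of Lemma 2 occur is at most
$$\exp\{-(1-\epsilon)^3NQ_0(\pi)/8\}$$
for large $N$, uniformly in $\pi$. Choose $\epsilon$ with $(1-\epsilon)^3>t_0$. By Lemma 3, these probabilities sum to $o(1)$. This proves (i).

**Step 6: comparison with the oracle.** Maximize $L$ over the compact set of feasible parameters that are constant on the true groups and equal to their centres. By Lemma 1, a maximizer is, after a shift, within $C\phi$ of $f^0$ in $\|\cdot\|_H$. By (S.3) and (C3), it is then an interior point. Concavity makes it an unconstrained maximizer on the oracle model, and Lemma 2 makes it unique up to the shift. This is $\hat\Theta^{or}$.

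The point $\check\Theta$ lies in the oracle model and is also feasible, by (S.3). Hence $\max S_\nu\ge L(\check f)$, and (S.8) gives
$$\sum_{j=1}^2(2N\epsilon_j-\omega N^2\epsilon_j^\nu)\ge0 .$$
If $\nu=1$, this forces $\epsilon_1=\epsilon_2=0$. Then $\hat\Theta=\check\Theta$ has likelihood at least that of $\hat\Theta^{or}$, which proves (ii).

If $\nu=2$, it gives $\epsilon_1+\epsilon_2\le4/(\omega N)$. Moreover, (S.8) shows that $L(\check f)$ is within $2/\omega$ of the oracle maximum. Lemma 2 then gives $\mathrm d^2(\check\Theta,\hat\Theta^{or})\le C/(\omega N)$. Since $1/(\omega N)=ND/\lambda$, this proves (iii). ∎

### S4. Proof of Theorem 2

Passing to subsequences, we may assume that $\mathcal R_1\le1/t_0$ throughout or $\mathcal R_2\le1/t_0$ throughout, for a fixed $t_0>1$. In each case we construct finitely many models in $\mathcal N(\epsilon_0)$ with distinct partitions. We show that the Bayes probability of identifying the model, under the uniform prior, tends to zero.

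**Case 1: $mI\le t_0^{-1}\log n$.** By (S.1) and (S.4), $n\to\infty$ and $\kappa=o(\log n)$. Choose $k,k'$ with $I_{kk'}=I$. Take $n_*=\lfloor\epsilon_0n_{\min}\rfloor=n^{1-o(1)}$ clusters from group $k$, and assign each independently and uniformly to $k$ or $k'$. Clusters are independent, so the Bayes success probability is $(1-e_*)^{n_*}$, where
$$e_*=\tfrac12\int\min(dP_k^{\otimes m},dP_{k'}^{\otimes m}).$$

We bound $e_*$ by the usual tilting argument. Let $t\in(0,1)$ attain $I_{kk'}$, write $\xi=\xi_a(k')$, and put $dP_*=e^{t\xi+I}dP_k$. Optimality of $t$ gives $E_*\xi=0$. Since $|\xi|\le C|h_a|\le C$, (S.4) gives $E_*\xi^2\le CI$. By Jensen's inequality,
$$2e_*\ge e^{-mI}E_*\exp\Big(-\Big|\sum_{j=1}^m\xi_j\Big|\Big)\ge\exp\{-mI-C(mI)^{1/2}\}\ge n^{-1/t_0-o(1)} .$$
Hence $n_*e_*\to\infty$, as required.

**Case 2: $\sum_le^{-t_0J_l}\ge1$.** Here $\mu_2\le C\log p$. Thus $p\to\infty$ and $p_{\min}\ge p/\log p$ for large $N$. Fix $t_1\in(1,t_0)$ and a small $\epsilon>0$. Since $c\mu_2\le J_l\le C\mu_2$, some interval $[J,(1+\epsilon)J]$ with $J\ge c\mu_2$ contains $J_l$ for at least $c_\epsilon e^{t_0J}$ indices $l$.

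*Nearly orthogonal patterns.* Let $\pi^l$ attain the minimum defining $J_l$. Its support has size at most $C$, and $\|\pi^l\|_1\le Cb_2$. Join two coordinates when the corresponding entry of $\Sigma$ exceeds $\epsilon$ in absolute value. This graph has degree at most $C/\epsilon^2$.

For small $\epsilon$, the support of $\pi^l$ is connected. Otherwise, let $\pi'$ be the restriction of $\pi^l$ to the component of its support that contains $l$. Then
$$Q(\pi^l)\ge Q(\pi')+cb_2^2-C\epsilon b_2^2>Q(\pi'),$$
which contradicts minimality.

Each support therefore meets, or is adjacent to, at most $C_\epsilon$ others. A greedy selection yields a set $\mathcal L$ of $n_*=\lceil e^{t_1J}\rceil$ indices, with disjoint supports, such that
$$J\le J_l\le(1+\epsilon)J,\qquad |\pi^{l\top}\Sigma\pi^{l'}|\le C\epsilon b_2^2\qquad(l\ne l'\text{ in }\mathcal L). \tag{S.15}$$
Since $c_\epsilon e^{t_0J}\le p$, we have $n_*\le C_\epsilon p^{t_1/t_0}=o(p_{\min})$.

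*The models.* Each nonzero entry of $\pi^l$ has the form $\beta_k^0-\beta_{k'}^0$. Give that coordinate the value $\beta_{k'}^0$, and keep the value in $g^0$ at all coordinates outside these supports. Call the result $g^*$. For $\chi\in\{0,1\}^{\mathcal L}$, the vector $g^\chi=g^*+\sum_l\chi_l\pi^l$ takes its values among the $\beta_k^0$. Only $o(p_{\min})$ labels change, so different $\chi$ give different partitions. By (C3), $|\beta_k^0|\le B/p_{\min}$, and hence $\|g^\chi-g^0\|_1\to0$.

Put $\tilde h_l(a,t)=(h_{\pi^l})_a-\bar h_{\pi^l}(t)$. Let $P_\chi$ have hazard
$$\lambda_a^\chi(t)=\lambda_0(t)\exp\Big\{f_a^0+w_a(g^*-g^0)^\top x_a+\sum_{l\in\mathcal L}\chi_l\tilde h_l(a,t)\Big\}.$$
This is a model (2.1) with interaction vector $g^\chi$. By (S.3), the last sum changes the coefficient vectors in $\ell_1$, and the log baseline hazard uniformly, by at most
$$CRn_*^{1/2}b_2\le CR\phi=o(b_1).$$
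So $P_\chi\in\mathcal N(\epsilon_0)$ for large $N$. Moreover, the weights $E_\chi\{Y_a(t)\lambda_a^\chi(t)\mid X_a\}$ are $1+o(1)$ times their true values, uniformly.

*Likelihood ratios.* Under $P_\chi$, let $Z_l$ be the log likelihood ratio for flipping $\chi_l$. With $\tilde h=(1-2\chi_l)\tilde h_l$ and $M_a^\chi$ the counting process martingales under $P_\chi$,
$$Z_l=\sum_a\Big\{\int\tilde h\,dM_a^\chi-\int(e^{\tilde h}-1-\tilde h)Y_a\lambda_a^\chi\,dt\Big\}.$$
We have $|\tilde h|\le CRb_2\to0$. The second integrals are independent across subjects, and their total variance is $O(R^2b_2^2\mu_2)=o(\mu_2)$. Since $NQ(\pi^l)=8J_l$, we obtain, uniformly in $\chi$ and $l$,
$$E_\chi Z_l=-\{4+o(1)\}J_l,\qquad \operatorname{var}_\chi Z_l=\{8+o(1)\}J_l .$$
By (S.15), the correlations between different $Z_l$ are at most $C\epsilon$.

Apply Fact 2 to the standardized $Z_l$, with $K=CR$. Condition (C4) gives $D^2\le N_{\min}$ and $N_{\min}\ge\max(m,n)\ge N^{1/2}$ for large $N$. Hence $R^2/N\le N^{-1/4}$, and the approximation error tends to zero. Therefore
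$$P_\chi\Big(\max_lZ_l\le0\Big)\le P\Big[\max_lG_l\le\{1+o(1)\}\{2(1+\epsilon)J\}^{1/2}\Big]+o(1),$$
where the $G_l$ are jointly Gaussian and standard, with correlations at most $C\epsilon$.

By Slepian's inequality, $\max_lG_l\ge\{1-o_p(1)\}\{2(1-C\epsilon)t_1J\}^{1/2}$. Choose $\epsilon$ so that $(1-C\epsilon)t_1>1+\epsilon$. Then $P_\chi(\max_lZ_l\le0)\to0$ uniformly in $\chi$. The Bayes rule maximizes the likelihood over $\chi$, so it can be correct only on this event. ∎

### S5. Proof of Proposition 1

For $\nu=2$, the power mean is differentiable in $\theta_i$ away from the centres. At a centre it is $O(\|\theta_i-\alpha_k\|^2)$, so it is differentiable there too. Since $\bar\theta_i=\bar\theta_{i'}$, the two clusters have the same penalty gradient, whatever the centres are. Local maximality therefore requires $\partial L/\partial\eta_i=\partial L/\partial\eta_{i'}$. With $\bar f=f(\bar\Theta)$, this says
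$$\sum_{j=1}^m(\bar M_{ij}-\bar M_{i'j})=0,\qquad \bar M_a=\delta_a-e^{\bar f_a}\hat\Lambda(\tilde T_a,\bar f). \tag{S.16}$$

Exchanging subjects $(i,j)$ and $(i',j)$ preserves the law of the data. It changes the sign of the $j$th summand and leaves the others unchanged. Let $Z$ be the number of nonzero summands. By Erdős (1945), a sum of $Z\ge1$ nonzero numbers with independent uniform signs vanishes with probability at most $\binom{Z}{\lfloor Z/2\rfloor}2^{-Z}\le Z^{-1/2}$. So (S.16) has probability at most $E\min(1,Z^{-1/2})$.

By (S.2), $\max_a|\bar M_a-M_a|\to0$ in probability. Consider the event that subject $(i,j)$ survives to $\tau$ while subject $(i',j)$ is observed to fail with cumulative hazard at most one. These events are independent over $j$ and have probability at least $c$. On each, $M_{i'j}-M_{ij}\ge c$. Hence $Z\to\infty$ in probability. ∎

### S6. Proof of Proposition 2

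(a) The variable $\xi_a(k')$ is uniformly $o(1)$. With $v=E_k(\delta_ah_a^2)$, its mean is $-\{1+o(1)\}v/2$ and its variance is $\{1+o(1)\}v$, by the martingale decomposition used in S4. Its log moment generating function is therefore $-t(1-t)v/2+o(v)$, uniformly on $[0,1]$. Thus $I_{kk'}=\{1+o(1)\}v/8$.

(b) Setting all biomarker effects to zero multiplies the weights defining $\Sigma$ and $\psi_{kw}$ by $1+o(1)$, uniformly. In the resulting model, $x_a$ is centred and independent of $(w_a,z_a,\tilde T_a,\delta_a)$. With $\Omega=(\rho^{|l-l'|})$, the minimum defining $y^\top\Sigma y$ becomes
$$\sum_k\frac{n_k}n\min_u\{\psi_{k0}\,u^\top\Omega u+\psi_{k1}(u+y)^\top\Omega(u+y)\}=\psi\,y^\top\Omega y .$$

Cut each edge of the path $1,\dots,p$ independently with probability $1-\rho$. Then $\pi^\top\Omega\pi$ is the expected sum, over the resulting blocks, of the squared block totals of $\pi$. If $\pi\in\mathcal A^p$ has at least two nonzero entries, its first and last nonzero entries are each cut off from the others with probability at least $1-\rho$. So $\pi^\top\Omega\pi\ge2(1-\rho)b_2^2$. If it has one nonzero entry, then $\pi^\top\Omega\pi\ge b_2^2$.

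These bounds are attained by $b_2(e_l-e_{l\pm1})$ and $b_2e_l$. Hence $J_l=\{1+o(1)\}N\psi b_2^2\min\{1,2(1-\rho)\}/8$, uniformly in $l$. ∎
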